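# How Chaotic Can One Synapse Make an Inhibitory Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networks of leaky integrate-and-fire neurons with delayed, instantaneous and purely inhibitory interactions, generic trajectories are linearly stable for any connectivity. In simulations of random networks this stability survives a few excitatory connections and short synaptic currents. Here we show that the general stability theorem has no such tolerance, and we determine what replaces it. For every $N\ge4$ we construct a strongly connected network of $N$ identical neurons with a single, arbitrarily weak excitatory synapse in which almost all trajectories from an open set of initial conditions have $N-2$ positive Lyapunov exponents and never become periodic. The same is possible without excitation if synaptic currents decay exponentially, with any time constant below that of the membrane. These networks use strong inhibitory synapses of unequal size. In larger networks with short delays, one excitatory synapse produces arbitrarily many positive exponents even if all synapses have the same subthreshold magnitude. Conversely, we bound the sum of the positive exponents along non-degenerate trajectories of networks with arbitrary topology. For instantaneous pulses, each excitatory input contributes at most an explicit amount. For inhibitory exponential currents, each spike contributes at most an explicit function of the time since the neuron's last input. Both bounds are optimal.

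## 1 Introduction

Cortical neurons fire irregularly, and models in which strong inhibition cancels strong excitatory drive reproduce this behavior without noise (van Vreeswijk and Sompolinsky, 1996). Whether precise spike times can carry information in such a circuit depends on what happens to small timing errors. Their growth is described by the Lyapunov exponents. The sum of the positive exponents is the usual estimate of how fast a circuit loses information about its state (Monteforte and Wolf, 2010; Lajoie et al., 2014; Engelken et al., 2024).

Inhibitory networks of leaky integrate-and-fire neurons can be irregular without any positive exponent. Following work on networks without delays (Jin, 2002; Zillmer et al., 2006), Jahnke, Memmesheimer and Timme (2009, henceforth JMT) showed that an instantaneous inhibitory pulse only averages timing errors already present. Infinitesimal errors therefore cannot grow, whatever the topology, weights and delays. For exponential currents they obtained the same conclusion if no neuron fires within a time $T_d$ after an input. Their simulations of random networks stayed stable with few excitatory connections or short currents, and turned chaotic beyond that range.

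Chaos due to finite synaptic times was also found numerically by Zillmer et al. (2009) and Angulo-Garcia and Torcini (2014). The study closest to ours is that of Manz et al. (2019), who replaced leaky neurons by neurons with a convex rise function. Using simulations and a mean-field argument, they found about one positive exponent per replaced neuron. They also derived an exact formula for the sum of all exponents. We know of no corresponding sharp bound for the sum of the positive ones.

In this article we determine how far the results of JMT extend when the connectivity remains arbitrary. The absence of positive exponents does not extend at all. One excitatory synapse, or one inhibitory synapse whose spikes arrive inside the window $T_d$, can create $N-2$ positive exponents on open sets of parameters and initial conditions (Theorem 2). For short delays, one excitatory synapse creates arbitrarily many even among synapses of equal subthreshold magnitude (Theorem 3). What does extend is a quantitative statement. Along non-degenerate trajectories, the sum of the positive exponents is bounded by explicit contributions from exactly those inputs that violate the assumptions of JMT (Theorem 1). Our examples come arbitrarily close to these bounds.

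## 2 Network model

We use the leaky integrate-and-fire model of JMT and measure time in units of the membrane time constant:

$$\dot V_i=I_i-V_i+\sum_{j=1}^N\sum_k\varepsilon_{ij}\,g(t-t_{jk}-\tau_{ij}).\tag{1}$$

Here $I_i>1$, $\tau_{ij}>0$, and $t_{jk}$ are the spike times of neuron $j$. A neuron fires when its potential reaches or exceeds $1$ and is then reset to $0$. We consider two kinds of synapses.

- In the **$\delta$-model**, $g$ is the Dirac distribution and the $\varepsilon_{ij}$ have either sign.
- In the **exponential model**, $g(t)=\beta e^{-\beta t}$ for $t\ge0$, with $\beta>1$, and all $\varepsilon_{ij}\le0$. JMT erase a neuron's synaptic current when it is reset. Our results hold both with and without this erasure.

It is convenient to use the variables

$$Y_i=\frac{I_i-V_i}{I_i-1},\qquad w_{ij}=-\frac{\varepsilon_{ij}}{I_i-1},\qquad R_i=\frac{I_i}{I_i-1}.$$

Then $\dot Y_i=-Y_i+J_i$, where $J_i$ is the rescaled synaptic current. The neuron fires when $Y_i$ falls to $1$ and is reset to $R_i$. Inhibitory weights $w_{ij}$ are positive, and the free period is $\ln R_i$.

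An input of weight $w$ contributes $w\kappa(s)$ to $Y$ after a time $s$. In the $\delta$-model $\kappa(s)=e^{-s}$, and we set $b=1$. In the exponential model

$$\kappa(s)=b\,(e^{-s}-e^{-\beta s}),\qquad b=\frac{\beta}{\beta-1},\qquad \kappa'+\kappa=g.$$

Dropping the neuron index, we have in all cases

$$Y(t)=\sum_k a_k e^{-(t-t_k)}+\sum_k w_k\,\kappa(t-r_k),\qquad a_k>0,\tag{2}$$

where the $t_k$ are the neuron's own spike times and the $r_k$ are arrival times. In the $\delta$-model, and in the exponential model with erasure, only the last own spike contributes, with $a_k=R$, together with the arrivals after it. Without erasure all earlier events contribute, with $a_k=R-1$.

The state consists of the $Y_i$, the arrival times of the spikes in transit and, in the exponential model, the currents $J_i\ge0$. The initial state enters (2) as a fictitious own spike of amplitude $Y(0)$ and a fictitious arrival of weight $J(0)/\beta$, both at time $0$. Shifts of these fictitious events and of the spikes in transit are local coordinates on the initial states. Currents that vanish initially are not perturbed.

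Like JMT, we exclude degenerate coincidences. A trajectory is **regular** if

- its number of spikes grows at most linearly in time,
- no neuron is exactly at threshold just before or just after it receives a spike, and
- no excitatory pulse reaches a neuron simultaneously with another pulse.

Suprathreshold excitation is allowed.

For a regular trajectory and a time $T$ at which no event occurs, let $M(T)$ be the largest absolute value of a minor of the Jacobian of the state at time $T$ with respect to the initial state. Minors of all orders are admitted, including the empty minor $1$. We define

$$\Lambda=\limsup_{T\to\infty}\frac1T\ln M(T).$$

The Lyapunov exponents are the exponential growth rates of the singular values of the Jacobian. When they exist, $\Lambda$ is the sum of the positive ones. When they do not, our statements about exponents hold for both the upper and the lower growth rates.

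## 3 Results

### 3.1 Expansion along arbitrary regular spike sequences

In this section we bound $\Lambda$ for arbitrary networks. JMT follow one perturbation and show that the interval spanned by the time shifts cannot grow. We follow $k$ perturbations at once, so that each time shift becomes a point in $\mathbb R^k$, and we control the volume of the convex hull of these points.

Suppose that a neuron reaches threshold continuously at time $t$, and put $D=-\dot Y(t^-)$. We verify below that $D>0$. Differentiating $Y(t)=1$ in (2) gives the familiar relation (cf. Gerstner et al., 1996; JMT)

$$D\,\Delta t=\sum_k a_ke^{-(t-t_k)}\,\Delta t_k-\sum_k w_k\kappa'(t-r_k)\,\Delta r_k .\tag{3}$$

The coefficients on the right add up to $D$. Thus $\Delta t$ is a combination of earlier shifts with coefficients that sum to one. We call the sum of the positive coefficients the **gain** $W\ge1$ of the spike. A spike triggered by a suprathreshold pulse inherits the shift of that pulse and has gain $1$.

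For the exponential model, define

$$\psi(s)=\frac{g(s)}{\kappa(s)}=\frac{\beta-1}{e^{(\beta-1)s}-1}.$$

This function decreases and equals $1$ at $T_d=\ln\beta/(\beta-1)$, the window found by JMT. We put

$$G(s)=\frac{e^{-s}}{1-(1-e^{-s})\,\psi(s)}\quad\text{for }0<s<T_d,\qquad G(s)=1\quad\text{for }s\ge T_d.\tag{4}$$

The denominator is positive, because $\kappa(s)=\int_0^se^{-(s-r)}g(r)\,dr>(1-e^{-s})g(s)$. The **lag** of a spike is the time since the latest arrival that contributes to (2). It is infinite if there is none.

**Theorem 1.** *Consider a regular trajectory of any network (1). Let its spikes have times $t_p$, gains $W_p$ and lags $s_p$. Then*

$$\Lambda\le\limsup_{T\to\infty}\frac1T\sum_{t_p\le T}\ln W_p.\tag{5}$$

*In the $\delta$-model, with $\nu_j$ the upper mean firing rate of neuron $j$, it follows that*

$$\Lambda\le\sum_{(i,j):\,\varepsilon_{ij}>0}\nu_j\,\ln\Big(1+\frac{\varepsilon_{ij}}{I_i-1}\Big).\tag{6}$$

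*In the exponential model, it follows that*

$$\Lambda\le\limsup_{T\to\infty}\frac1T\sum_{t_p\le T}\ln G(s_p).\tag{7}$$

The function $G$ does not depend on the weights, the external currents or the topology. The proof has four steps. The first is elementary and is related to the inequality of Schinzel (1978), which bounds a determinant by the sums of the positive and of the negative entries in its rows.

**1. Adding one point to a convex hull.** Let $K\subset\mathbb R^k$ be a convex polytope with non-empty interior. Let $x,y\in K$, $W\ge1$ and $x'=Wx-(W-1)y$. We claim that

$$\operatorname{vol}\operatorname{conv}(K\cup\{x'\})\le W\operatorname{vol}K.\tag{8}$$

Translate so that $y=0$. For a facet $f$, let $|f|$ be its area, $n_f$ its outer unit normal and $h_f\ge0$ the distance of its hyperplane from the origin. Then $\operatorname{vol}K=\frac1k\sum_fh_f|f|$.

The new hull consists of $K$ and the pyramids with apex $x'$ over the facets with $n_f\cdot x'>h_f$. Such a pyramid has height $W\,n_f\cdot x-h_f\le(W-1)h_f$. The added volume is therefore at most $(W-1)\operatorname{vol}K$.

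**2. Proof of (5).** Fix $k$ of the initial time coordinates. Assign to each event the gradient of its time with respect to these coordinates. The gradients of the initial events lie in the cube $[-1,1]^k$, and an arrival has the same gradient as the spike that caused it.

Starting from the cube, add the gradients of the spikes in temporal order, taking the convex hull each time. Collecting the positive and the negative terms in (3) writes the new gradient as $W_px-(W_p-1)y$, with $x$ and $y$ in the previous hull. By (8), the hull at time $T$ has volume at most $2^k\prod_{t_p\le T}W_p$. It contains the origin, so the determinant of any $k$ gradients is at most $k!$ times this volume in absolute value.

By (2), the gradient of each state variable at time $T$ is a combination of $O(T)$ event gradients with bounded coefficients. By multilinearity, every minor of order $k$ is $O(T^k\prod W_p)$. Since $k$ is at most the dimension of the initial state, (5) follows.

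**3. Instantaneous pulses.** Here $D=1$ and $\kappa'=-\kappa$, so only excitatory inputs have negative coefficients. At a continuous threshold crossing,

$$W=1+\sum_{w_k<0}|w_k|\,e^{-(t-r_k)}\le\prod_{w_k<0}(1+|w_k|).$$

Each arrival contributes to at most one spike. This proves (6).

**4. Exponential currents.** Here $D=1-J$, where $J=\sum_kw_kg(t-r_k)$. If no arrival contributes, then $J=0$ and $W=1$.

Otherwise let $s$ be the lag. During $(t-s,t)$ the current decays freely and adds $J/\psi(s)$ to $Y(t)$. Moreover $Y(t-s)\ge1$, and resets can only raise $Y$. Hence $1\ge e^{-s}+J/\psi(s)$, that is,

$$J\le J_*:=(1-e^{-s})\,\psi(s)<1.$$

In particular $D>0$. Since $\kappa'=g\,(1-1/\psi)$ and $\psi$ decreases,

$$W-1=\frac{\sum_kw_k\,[\kappa'(t-r_k)]_+}{1-J}\le\frac{J_*}{1-J_*}\Big[1-\frac1{\psi(s)}\Big]_+=G(s)-1,$$

where $[x]_+=\max(x,0)$. This proves (7). $\square$

### 3.2 Chaos caused by a single synapse

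We now construct networks in which a single synapse causes all gains above one, and almost none of this gain is lost.

Let $W>1$, $0<\alpha<\ln W$ and $n\ge2$. We call a network **$(n,W,\alpha)$-chaotic** if a Poincaré section contains a compact box $\Omega$ of full dimension that the return map $F$ sends into itself, with the following properties. One return is called a cycle.

- **(C1)** Almost every trajectory starting in $\Omega$ is regular. Along every regular one, $n$ Lyapunov exponents of $F$ lie within $\alpha/n$ of $(\ln W)/n$, and all others are negative.
- **(C2)** For initial conditions drawn uniformly from $\Omega$, any prescription of which neurons fire in each of the first $k$ cycles has probability at most $\mathrm{const}\cdot e^{-k(\ln W-\alpha)}$.
- **(C3)** All of this persists under sufficiently small changes of the external currents and of the strengths and delays of the existing connections.

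Property (C2) says that the chaos shows in the presence and absence of whole spikes. There are only countably many eventually periodic firing patterns, so almost surely the pattern never becomes periodic.

**Theorem 2.** *Take identical neurons with current $I>1$, a common delay $\tau$, and a number $s$ with $0<s<\tau<\ln R$. Assume one of the following.*

*(a) The model is the $\delta$-model, $\varepsilon>0$ is arbitrary, and $W=1+\varepsilon e^{-s}/(I-1)$.*

*(b) The model is the exponential model with any $\beta>1$, and $s<T_d$ and $1<W<G(s)$.*

*Put $m=\lfloor W\rfloor$. For all $N\ge m+3$ and $0<\alpha<\ln W$ there is a strongly connected $(N-m-1,W,\alpha)$-chaotic network of $N$ neurons.*

*In case (a), one synapse has strength $\varepsilon$ and all others are inhibitory. In case (b), exactly one spike per cycle has a lag below $T_d$. This lag is always due to the same synapse and can be kept arbitrarily close to $s$.*

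For $W<2$ there are $N-2$ positive exponents. In case (a) the section has dimension $N-1$, so all exponents of $F$ but one are then positive.

The idea is as follows. A neuron that receives very strong inhibition shortly after firing forgets its past, and its next spike reproduces the timing of that input. A ring of such neurons passes time shifts around almost without loss. The shifts are measured against a clock, as in the constructions of Maass (1996). At one place in the ring the special synapse multiplies them by $W$. Comparator neurons then fold them back into a bounded range, as in the maps $x\mapsto Wx \bmod 1$ of Rényi (1957).

**The amplifying synapse.** For a weight $w$ and $r\ge0$, put $\chi(r)=e^r(1-w\kappa(r))$. Consider a neuron without synaptic current that receives this input when $Y=Y_0>1$. It stays below threshold as long as $\chi(r)<Y_0$, where $r$ is the time since the arrival.

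In case (a) take $w=-\varepsilon/(I-1)$. Then $\chi(r)=e^r+|w|$ is increasing, and $\chi(s)/\chi'(s)=W$.

In case (b) we have

$$\frac{\chi(s)}{\chi'(s)}=\frac{1-w\kappa(s)}{1-wg(s)}.$$

This ratio increases from $1$ to $G(s)$ as $w$ runs from $0$ to $(1-e^{-s})/\kappa(s)$. We choose $w$ in this open interval so that the ratio equals $W$. Then $\chi(0)=1<\chi(s)$, and $\chi$ is strictly convex.

In both cases, therefore,

$$\chi(s)>1,\qquad\chi(r)<\chi(s)\ \text{ for }0\le r<s,\qquad(\ln\chi)'(s)=1/W.\tag{9}$$

For $Y_0=\chi(s)$ the neuron first reaches threshold at $r=s$, and it does so transversally. A small change of $\ln Y_0$ changes its firing time by $W$ times as much.

**The network.** Let $n=N-m-1\ge2$. The network consists of a clock $C$, ring neurons $A_1,\dots,A_n$ and comparators $B_1,\dots,B_m$. Put

$$\mu=\frac W{m+1}<1,\qquad\theta_l=-1+\frac{2l}{m+1}\quad(0\le l\le m+1).$$

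Let $\eta>0$ be small. Choose $P$ so large that $e^{-P}\le\eta^3$ and, in case (b), also $e^{-(\beta-1)P}\le\eta^3$. The *strong* connections have weights $w_{ij}=b^{-1}e^{P-\tau}c_{ij}$, with the following coefficients.

| Connection $j\to i$ | $c_{ij}$ |
|---|---|
| $C\to C$ | $1$ |
| $A_{i+1}\to A_i$ for $2\le i<n$ | $1$ |
| $A_2\to A_1$ | $e^{-s}\chi(s)$ |
| $A_2\to B_l$ | $e^{-s-\eta\theta_l}$ |
| $A_1\to A_n$ | $1-m\mu\eta$ |
| $B_l\to A_n$ | $2\mu\eta\,e^{s}$ |

The remaining connections do not depend on $\eta$.

- The special synapse $C\to A_1$ has weight $w$.
- The connection $A_1\to C$ has weight $1$. It makes the network strongly connected.
- The *veto* connections $C\to B_l$ have a weight $w_0$ so large that

$$e^{-r}+w_0\kappa(r)>1\qquad\text{for }0<r\le\tau+s+2.\tag{10}$$

Such a $w_0$ exists because $(1-e^{-r})/\kappa(r)$ is bounded on this interval. By (10), an input of weight at least $w_0$ keeps a neuron silent for that long, provided no excitation follows.

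**Coordinates.** Between events, $Y_i(t)=y_ie^{-t}-z_ie^{-\beta t}$. In the $\delta$-model all terms involving $z$ are omitted. An arrival of weight $w_{ij}$ at time $r$ adds $bw_{ij}e^r$ to $y_i$ and $bw_{ij}e^{\beta r}$ to $z_i$.

In each cycle we choose the origin of time so that $y_C=1$. We read off the state at time $-L$, where $L=1+\ln R$, with no spike in transit. This defines the section. On it we introduce coordinates $u_i,v_l,\zeta_i$ by

$$\begin{aligned}\ln y_{A_1}&=\tau+\ln\chi(s)+\eta u_1,&\qquad\ln y_{A_i}&=\tau+s+\eta u_i\quad(i\ge2),\\ \ln y_{B_l}&=\tau+\eta(u_1-\theta_l+v_l),& z_i&=\eta^2\zeta_i.\end{aligned}\tag{11}$$

Fix $d>0$ with $\mu+(n+2W)d<1$, and let

$$\Omega=\{\,|u_i|\le1-i\,d,\quad|v_l|\le d,\quad0\le\zeta_i\le d\,\}.$$

From now on, $O(\cdot)$ bounds a function *and its first derivatives* in these coordinates, uniformly on $\Omega$. The constants do not depend on $\eta$ or $P$.

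**One cycle.** For small $\eta$, the implicit function theorem gives the following sequence of events.

1. The clock fires at $t_C=O(\eta^2)$. Its spikes arrive at $t_C+\tau$.

2. Without input, $B_l$ would fire at a time $t_{B_l}$ with
$$h_l:=\frac{t_{B_l}-t_C-\tau}{\eta}=u_1-\theta_l+v_l+O(\eta).\tag{12}$$
If $h_l<0$ it does fire, and we set $\omega_l=1$. If $h_l>0$ the veto comes first, and we set $\omega_l=0$. A tie $h_l=0$ may be resolved either way. By (10), $B_l$ then stays silent until the spike of $A_2$ arrives.

3. The ring neurons fire. By (9), their spike times are
$$t_{A_1}=\tau+s+\eta Wu_1+O(\eta^2),\qquad t_{A_i}=\tau+s+\eta u_i+O(\eta^2)\quad(i\ge2).\tag{13}$$
The comparator spikes arrive at $2\tau+O(\eta)$. Because $s<\tau$, this is after $A_n$ has fired.

4. The spikes of the ring arrive at $2\tau+s+O(\eta)$.

The clock and each ring neuron receive an input of order $e^P$ at a time $\tau+O(\eta)<\ln R$ after their own spike, hence before they can fire again. The comparators receive such an input in step 4. By (10), no further spike occurs up to $t_*=2\tau+s+1$, when all spikes have arrived. In particular, no strong input is erased by a reset.

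We now advance the origin of time by $P$. The new coefficients are

$$y_i'=\sum_jc_{ij}e^{t_j}+O(e^{-P}),\qquad0\le z_i'=O(e^{-(\beta-1)P}),\tag{14}$$

where the sum runs over the strong connections from neurons that fired. The error terms include the old state, the resets and all other inputs. A further shift of the origin by $\ln y_C'=O(\eta^2)$ restores $y_C=1$.

After $t_*$, each $Y_i$ has no local minimum. It exceeds $1$ at $t_*$ and, by (14), at the next section. Thus no neuron fires in between, and the cycle has length $P+O(\eta^2)$. The spike of $A_1$ has lag $s+O(\eta)$. After the initial cycle, all other lags are at least $P-O(1)$, which exceeds $T_d$ in case (b).

**The return map.** Write $\mathbf v$ for all coordinates other than $u$, and put $|\omega|=\sum_l\omega_l$. For the last ring neuron, (13) and (14) give

$$y'_{A_n}=e^{\tau+s}\big[1+\eta Wu_1-m\mu\eta+2\mu\eta|\omega|+O(\eta^2)\big].$$

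Every other neuron has exactly one strong input, whose coefficient was chosen to match (11). For each $\omega$ we obtain

$$F_\omega(u,\mathbf v)=\big(u_2,\dots,u_n,\ Wu_1+\mu(2|\omega|-m);\ \mathbf 0\big)+O(\eta).\tag{15}$$

For fixed $\omega$, the formulas defining $F_\omega$ are smooth on all of $\Omega$, whatever the signs of the $h_l$. Estimate (15) holds on all of $\Omega$ as well.

**Invariance of the box.** By (12), $u_1\le\theta_l+2d$ if $B_l$ fires, and $u_1\ge\theta_l-2d$ if it is silent. Let $j=m-|\omega|$ be the number of silent comparators. If $j>0$, some silent comparator has index at least $j$. If $j<m$, some firing comparator has index at most $j+1$. Together with $|u_1|\le1$ this gives

$$\theta_j-2d\le u_1\le\theta_{j+1}+2d.$$

The midpoint of this interval is $(m-2|\omega|)/(m+1)$. Therefore

$$\big|Wu_1+\mu(2|\omega|-m)\big|\le\mu+2Wd<1-nd.\tag{16}$$

For $i<n$ we have $|u_{i+1}|\le1-i\,d-d$. Hence $F(\Omega)\subset\Omega$ for small $\eta$.

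The linear part of (15) shifts the coordinates of $u$ cyclically and multiplies each by $W$ once every $n$ cycles. Properties (C1)–(C3) follow from (12), (15) and the invariance of $\Omega$ by a cone estimate, given in the appendix. This proves Theorem 2. $\square$

For $W<2$ the example also meets the requirement of JMT that all inter-spike intervals be bounded. While the single comparator is silent, each trip around the ring lowers a stored value by at least $1-W/2-O(\eta)$. This can continue only for a bounded time.

### 3.3 Optimality of the bounds

Up to bounded changes of coordinates, the Jacobian of the flow over $k$ cycles is block triangular, with diagonal blocks $DF^k$ and $1$. By (C1), regular trajectories from the interior of $\Omega$ therefore satisfy

$$\Lambda\ge\frac{\ln W-\alpha}{P+O(\eta^2)}.$$

**Excitatory interactions.** In case (a), the right-hand side of (6) equals

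$$\frac{\ln\big(1+\varepsilon/(I-1)\big)}{P+O(\eta^2)}.$$

The ratio of the lower to the upper bound tends to one as $s$, $\alpha$ and $\eta$ tend to zero. Thus the logarithmic factor in (6) cannot be lowered for any $\varepsilon>0$ and $I>1$.

**Temporally extended interactions.** Given $\beta>1$ and $0<s<T_d$, choose $I$ and $\tau$ with $s<\tau<\ln R$. In case (b), the right-hand side of (7) equals

$$\frac{\ln G(s)+O(\eta)}{P+O(\eta^2)}.$$

The ratio of the bounds tends to one as $W\to G(s)$ and $\alpha,\eta\to0$. Thus (7) fails for every continuous function $\tilde G\le G$ that is smaller than $G$ at some $s<T_d$. In particular, the window $T_d$ of JMT cannot be shortened. For every shorter window there is a purely inhibitory network with chaotic trajectories that respect it.

### 3.4 Networks with identical synaptic strengths

The networks above contain very strong synapses. In this section we show that, in the $\delta$-model, these are not needed for chaos.

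**Theorem 3.** *In the $\delta$-model, let $I>1$, $0<\varepsilon<1$ and*

$$0<2\tau<\ln\frac{I}{I-1+\varepsilon}.\tag{17}$$

*There is $W>1$ such that, for all $n\ge2$ and $0<\alpha<\ln W$, some strongly connected network without self-connections is $(n,W,\alpha)$-chaotic and has the following properties. All currents equal $I$ and all delays equal $\tau$. One synapse has strength $+\varepsilon$, and it is the only output of its presynaptic neuron. All other synapses have strength $-\varepsilon$.*

Condition (17) holds for $I=4$, $\varepsilon=0.2$ and $\tau=0.1\ln R$. These are the current, mean synaptic magnitude and delay of the inhibitory network in Fig. 1 of JMT.

We will replace strong synapses by many weak ones from nearly synchronous pools of neurons. Applied directly, this would require an excitatory synapse onto every member of the pool $A_1$. We therefore first move the amplification to a single neuron.

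**Moving the amplifier.** Put $q=\varepsilon/(I-1)$. By (17) we can choose $s$ and $s_1$ with

$$0<s<\tau,\qquad\ln(1+q)<s_1<\ln R-2\tau.$$

Let $W=1+q^2e^{-s-s_1}$, and define $m,\mu,\theta_l,d$ from $W$ and $n$ as before.

In the network of Section 3.2, remove $C\to A_1$. Add two neurons $E$ and $Q$, an excitatory synapse $E\to Q$ of weight $-q$, and an inhibitory synapse $Q\to A_1$ of weight $q$. The strong inputs and the coordinates of $E$, $Q$ and $A_1$ are now as follows, with $|v_E|,|v_Q|\le d$.

| Strong input | $c_{ij}$ | Coordinate of the target |
|---|---|---|
| $C\to E$ | $e^{-\tau-s_1}$ | $y_E=\exp(-\tau-s_1+\eta^{3/2}v_E)$ |
| $A_2\to Q$ | $(1+qe^{-s})e^{-\tau-s_1}$ | $y_Q=(e^s+q)\exp(-s_1+\eta u_1+\eta^{3/2}v_Q)$ |
| $A_2\to A_1$ | $1-qe^{-s_1}$ | $y_{A_1}=(1-qe^{-s_1})\exp(\tau+s+\eta u_1)$ |

In the limit $\eta=0$, neuron $E$ fires at $-\tau-s_1>-L$. Its pulse lowers $Y_Q$ from $e^s+q$ to $e^s>1$, and $Q$ fires at $s-s_1$. The pulse of $Q$ reaches $A_1$ when $Y_{A_1}=e^{s_1}-q>1$. Both $E$ and $Q$ receive their strong input at a time $2\tau+s_1<\ln R$ after firing, so they fire once per cycle.

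All these inequalities are strict and persist for small $\eta$. The firing times obey

$$e^{t_Q}=y_Q-qe^\tau y_E,\qquad e^{t_{A_1}}=y_{A_1}+qe^{\tau+t_Q}.$$

Consequently

$$e^{t_{A_1}}=e^{\tau+s}\big[We^{\eta u_1}-(W-1)\big]+O(\eta^{3/2}).$$

This is the first formula of (13), with error $O(\eta^{3/2})$.

**Replacing neurons by pools.** For each inhibitory connection put $K_{ij}=\lceil w_{ij}/q\rceil$. Replace each neuron $j\ne E$ by a pool of $\max_iK_{ij}$ neurons. Both $E$ and $Q$ remain single neurons.

Every member of pool $i$ receives a synapse of weight $q$ from each of the first $K_{ij}$ members of pool $j$. Self-connections in the clock pool are omitted. The first members form a strongly connected network, and every other neuron has an input from one of them and an output to one of them. The whole network is therefore strongly connected.

The first member of each pool keeps the old coordinates. For every other member we write $\ln y=\ln y_{\rm first}+\eta^2\xi$ with $|\xi|\le d$. We include all $\xi$, $v_E$ and $v_Q$ in $\mathbf v$, which carries the maximum norm.

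Each strong input is now $c_{ij}+O(e^{-P})$ times an average of $e^{t}$ over presynaptic neurons, with silent ones counted as zero. Each other input involves a bounded number of synapses. The following estimates are thus uniform in the pool sizes.

- The firing times within a pool agree up to $O(\eta^2)$. For comparators this refers to the times at which they would fire without a veto. Averaging over part of a pool therefore adds only $O(\eta^2)$ to (14).
- The members of a pool receive the same inputs, apart from the omitted self-connection. Their new coefficients $y'$ differ by $O(e^{-P})$, so $\xi'=O(\eta)$.
- The ratios $y_E'/y_C'$ and $y_Q'/y_{A_1}'$ equal the ratios of the corresponding $c_{ij}$ up to $O(\eta^2)$. Hence $v_E'$ and $v_Q'$ are $O(\eta^{1/2})$.

The veto now consists of several pulses that arrive within $O(\eta^2)$ of each other. The first holds a comparator back for at least $\ln(1+q)$, so the others arrive in time. Each comparator thus fires exactly if it precedes all veto pulses. Equation (12) holds for each pair of a comparator and a veto pulse.

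The branches of $F$ are indexed by the set of comparators that fire. Let $\omega_l\in[0,1]$ be the firing fraction of pool $B_l$. Then (15) holds on each branch, with error $O(\eta^{1/2})$.

If $0<\omega_l<1$, the pool has both a firing and a silent member, so $|u_1-\theta_l|\le2d$. Inequality (16) therefore holds when all fractions are rounded down, and also when all are rounded up. The true value lies between these two, so $\Omega$ is again invariant. The estimates of the appendix do not depend on the dimension of $\mathbf v$, and they complete the proof. $\square$

## 4 Discussion

For networks of arbitrary structure, stability does not survive a single excitatory synapse, an arbitrarily short exponential current, or any shortening of the window $T_d$. Nor does the number of excitatory synapses limit the number of unstable directions. This contrasts with the approximate counting rule that Manz et al. (2019) found for convex neurons in random networks.

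What such synapses do limit is the total expansion. By (6), if firing rates and the ratios $\varepsilon_{ij}/(I_i-1)$ are bounded above, a value of $\Lambda$ proportional to $N$ requires a number of excitatory synapses at least proportional to $N$. The inhibitory part of the network can distribute the expansion over many directions, but it cannot add to it.

Bound (7) similarly constrains fast inhibitory synapses. With $x=(\beta-1)s$ we have $(1-e^{-s})\psi(s)\le x/(e^x-1)\le e^{-x/2}$, and hence

$$\int_0^{\infty}\ln G(s)\,ds\le\frac{\pi^2}{3(\beta-1)}.$$

Suppose that the time average in (7) is given by a distribution of lags with density at most $p_0$. Then the expansion per spike is at most $\pi^2p_0/(3(\beta-1))$, for any network size.

Our examples are designed networks with strong net inhibition, and we have described only the trajectories that start in $\Omega$. They do not contradict the simulations of JMT, and they leave open where the transition lies in random networks. They do show that a proof of stability for such networks must use more than the number and strength of the excitatory synapses. Finally, Theorem 1 concerns infinitesimal perturbations. Discontinuous maps can have positive topological entropy without any expansion (Kruglikov and Rypdal, 2006), so the theorem does not by itself bound the number of spike patterns.

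## Appendix

Here we derive (C1)–(C3) from (12), (15) and $F(\Omega)\subset\Omega$, using a standard invariant cone argument.

Put $\Gamma=W^{1/n}$ and $\|u\|^2=\sum_i\Gamma^{-2i}u_i^2$. The linear map $Su=(u_2,\dots,u_n,Wu_1)$ satisfies $\|Su\|=\Gamma\|u\|$. On the full space we use the norm $\max(\|u\|,|\mathbf v|_\infty)$.

By (15), each $DF_\omega$ differs from the map $(u,\mathbf v)\mapsto(Su,\mathbf 0)$ by at most $\varrho$ in operator norm, where $\varrho\to0$ as $\eta\to0$. We take $\eta$ so small that

$$\varrho<1,\qquad|\ln(\Gamma\pm\varrho)-\ln\Gamma|<\alpha/n.$$

In particular $\Gamma-\varrho>1$. For a perturbation in the cone $|\Delta\mathbf v|_\infty\le\|\Delta u\|$, one cycle gives

$$\|\Delta u'\|\ge(\Gamma-\varrho)\|\Delta u\|,\qquad|\Delta\mathbf v'|_\infty\le\varrho\|\Delta u\|\le\varrho\|\Delta u'\|.\tag{18}$$

So the cone is invariant. Since $\Omega$ is convex and (15) holds on all of it, (18) also holds for the finite difference of two points that use the same branch, if that difference lies in the cone.

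**1. Exponents.** No vector grows by more than a factor $\Gamma+\varrho$ per cycle. By (18), every vector in the $n$-dimensional space $\Delta\mathbf v=0$ grows by at least $(\Gamma-\varrho)^k$ in $k$ cycles. The $n$ largest singular values of $DF^k$ thus lie between constant multiples of $(\Gamma-\varrho)^k$ and $(\Gamma+\varrho)^k$.

The vectors whose $u$-component vanishes after $k$ cycles form a subspace of codimension $n$. By (18), such a vector is zero or outside the cone at every step up to $k$. Its norm is then $|\Delta\mathbf v|_\infty$, which is multiplied by at most $\varrho$ in each cycle. All remaining singular values are therefore at most $\mathrm{const}\cdot\varrho^k$.

**2. Regularity.** A trajectory starting in $\Omega$ fails to be regular only through a tie between a comparator and a veto pulse. Fix the initial $\mathbf v$ and a sequence of $k\ge0$ branches. The interior points $u$ that follow this sequence without a tie form an open set.

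On this set, (18) shows that some initial direction $\Delta u$ is mapped to a vector with $u$-component $(1,0,\dots,0)$ and $|\Delta\mathbf v|_\infty\le\varrho$. By (12), the derivative of $h_l\circ F^k$ in that direction is close to $1$ for small $\eta$. Its zero set therefore has measure zero. A countable union and Fubini's theorem complete the proof of (C1).

**3. Firing patterns.** Fix the initial $\mathbf v$. Suppose that two values of $u$ produce the same firing pattern for $k$ cycles. They use the same branches, so by (18) their distance grows by at least $(\Gamma-\varrho)^k$. Both trajectories stay in $\Omega$.

The set of all $u$ with this pattern thus has diameter at most $\mathrm{const}\cdot(\Gamma-\varrho)^{-k}$. Its volume is at most

$$\mathrm{const}\cdot(\Gamma-\varrho)^{-nk}\le\mathrm{const}\cdot e^{-k(\ln W-\alpha)}.$$

Integration over $\mathbf v$ gives (C2).

**4. Robustness.** Fix $\eta$ and $P$. The finitely many maps $F_\omega$ and $h_l$, together with their first derivatives on the compact set $\Omega$, depend continuously on the currents, weights and delays. The order of events that we used, the choice of $w_0$, the bounds on $\varrho$ and the inclusions for $\Omega$ all hold with a margin. The only exception is $\zeta_i'\ge0$, which holds because all currents in the exponential model are inhibitory. The order of nearly simultaneous inhibitory arrivals is irrelevant, since their contributions to (2) add. All arguments therefore persist under small changes of the parameters, which is (C3). $\square$

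## References

Angulo-Garcia, D., and Torcini, A. (2014). Stable chaos in fluctuation driven neural circuits. arXiv:1403.0464.

Engelken, R., Monteforte, M., and Wolf, F. (2024). Sparse chaos in cortical circuits. arXiv:2412.21188.

Gerstner, W., van Hemmen, J. L., and Cowan, J. D. (1996). What matters in neuronal locking? *Neural Comput.* 8, 1653.

Jahnke, S., Memmesheimer, R.-M., and Timme, M. (2009). How chaotic is the balanced state? *Front. Comput. Neurosci.* 3, 13. arXiv:1308.3363.

Jin, D. Z. (2002). Fast convergence of spike sequences to periodic patterns in recurrent networks. *Phys. Rev. Lett.* 89, 208102.

Kruglikov, B., and Rypdal, M. (2006). A piece-wise affine contracting map with positive entropy. *Discrete Contin. Dyn. Syst.* 16, 393.

Lajoie, G., Thivierge, J.-P., and Shea-Brown, E. (2014). Structured chaos shapes spike-response noise entropy in balanced neural networks. arXiv:1311.7128.

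Maass, W. (1996). Lower bounds for the computational power of networks of spiking neurons. *Neural Comput.* 8, 1.

Manz, P., Goedeke, S., and Memmesheimer, R.-M. (2019). Dynamics and computation in mixed networks containing neurons that accelerate towards spiking. *Phys. Rev. E* 100, 042404. arXiv:1812.09218.

Monteforte, M., and Wolf, F. (2010). Dynamical entropy production in spiking neuron networks in the balanced state. *Phys. Rev. Lett.* 105, 268104.

Rényi, A. (1957). Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.* 8, 477.

Schinzel, A. (1978). An inequality for determinants with real entries. *Colloq. Math.* 38, 319.

van Vreeswijk, C., and Sompolinsky, H. (1996). Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274, 1724.

Zillmer, R., Brunel, N., and Hansel, D. (2009). Very long transients, irregular firing, and chaotic dynamics in networks of randomly connected inhibitory integrate-and-fire neurons. *Phys. Rev. E* 79, 031909.

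Zillmer, R., Livi, R., Politi, A., and Torcini, A. (2006). Desynchronization in diluted neural networks. *Phys. Rev. E* 74, 036203.
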